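# The principal components of SGD weight fluctuations are training samples, up to rank $\sqrt N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stationary state of stochastic gradient descent (SGD) for a linear network with $N$ weights, trained on $P>N$ noisy samples, as $N\to\infty$ at fixed $N/P$. We prove that the leading principal components of the weight fluctuations are individual training inputs, passed through an explicit function of the Hessian. The first component is the sample with the largest residual, the second is the sample with the next largest, and so on. All but a vanishing fraction of the first $N^{1/2-\varepsilon}$ components are single samples. This holds for discrete SGD, for any batch size and any learning rate strictly inside the stability region, and for a broad class of non-Gaussian inputs. For Gaussian inputs the exponent $1/2$ is sharp. In the Langevin limit it is also an information-theoretic threshold: no procedure that knows the minimizer, the Hessian and the noise covariance can reconstruct more than $N^{1/2+\varepsilon}$ inputs.

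## I. Introduction

#### 1. Motivation

At the end of training, SGD keeps the weights moving around a minimum of the loss. This motion is usually examined by principal component analysis. The inverse variance-flatness relation (IVFR) is a statement about the resulting components [2], and approximate Bayesian methods store the leading ones as part of the trained model [3]. Both uses raise the question of what these directions are.

The usual theory cannot answer it. If the gradient noise is taken proportional to the Hessian, the stationary covariance at small learning rate is a multiple of the identity. Gross, Raulf and Räth [1] pointed out that this isotropy fails, already for a single layer, when the sample number is comparable to the input dimension. They traced the anisotropy to the fitting residuals and computed the spectrum numerically. They regarded the eigenvectors as essentially unrelated to those of the Hessian and did not identify them further.

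Here we determine the leading eigenvectors. Each is the imprint of one training sample, and the mechanism also predicts where this picture ends. Each badly fitted sample creates a fluctuation mode whose variance grows with its squared residual. Near rank $n$ these variances are spaced by about $1/n$, while two modes interact with strength about $N^{-1/2}$. The modes should therefore stay separate for $n\ll\sqrt N$ and mix for $n\gg\sqrt N$. We prove both statements.

#### 2. Related work

*Stationary state of SGD.* The Ornstein-Uhlenbeck description and its broken detailed balance are discussed in [4–6]. Exact second-moment equations for least squares are standard [7,8], and sampling without replacement is treated in [9]. At fixed $N/P$, homogenization and mean-field methods give the training and test errors [10,11]. These observables do not resolve single eigenvectors of the weight covariance.

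*Random covariances and localization.* Spectral densities for random Lyapunov equations are computed in [12,13]. Localization caused by heterogeneous temperatures is studied in [14]. The closest precursor of our first theorem is an observation of Chen and Candès [15]: one sample with a large weight can dominate the top of the spectrum of a weighted sample covariance matrix. In our problem the weights depend on all the data, and the Lyapunov equation turns each sample into a perturbation of full rank. Localization near a spectral edge is known for deformed Wigner matrices and sparse graphs [16,17], and the competition between spacing and coupling is that of the Rosenzweig-Porter model [18]. We borrow two tools from this literature: spectral averaging [19,20], and the deduction of delocalization from crowded eigenvalues of a minor [21].

*Reconstruction of training data.* Samples can be recovered from the weights of overparameterized models [22,23] or from gradients [24]. Our model is underparameterized, and its weight vector has only as many entries as one input. The information is carried by the fluctuations.

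#### 3. Outline of the present work

In Sec. II we reduce the exact stationary equation of SGD to a linear one and find the mode excited by a single sample. In Sec. III we show that these modes are the principal components up to rank $N^{1/2-\varepsilon}$ (Theorem 1).

Section IV concerns Gaussian inputs. A hidden symmetry shows that the Langevin dynamics reveals at most $N^{1/2+\varepsilon}$ samples to any observer (Theorem 2). It also shows that, at finite learning rate, localization fails beyond rank $N^{1/2+\varepsilon}$ (Theorem 3). The supporting estimates are proved in the appendices.

## II. Single-layer linear networks

This section fixes the model and derives its stationary covariance with an error of order $N^{-1/2}$, up to logarithms. No diffusion or additive-noise approximation is made.

We write "w.h.p." for probability tending to one. All estimates below hold w.h.p. and uniformly in the sample indices. Matrix errors are in operator norm. The constants $c$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, do not depend on $N$. Two scales recur:

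$$\eta=N^{-1/2}\log^3N,\qquad \ell=(\log N)^{1/4}.$$

### A. Linear regression

The data are $P$ pairs $(x_\mu,y_\mu)\in\mathbb R^N\times\mathbb R$, with $N/P\to\gamma\in(0,1)$. For a fixed teacher $w_0$, the errors $y_\mu-w_0\cdot x_\mu$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and are independent of the inputs. Let $w^*$ minimize the loss $\frac1{2P}\sum_\mu(w\cdot x_\mu-y_\mu)^2$. With $\bar\sigma^2=\sigma^2(1-N/P)$, define

$$z_\mu=\frac{x_\mu}{\sqrt P},\qquad \rho_\mu=\frac{y_\mu-w^*\cdot x_\mu}{\bar\sigma},\qquad H=\sum_\mu z_\mu z_\mu^T,\qquad C=\sum_\mu\rho_\mu^2z_\mu z_\mu^T. \tag{2.1}$$

Here $H$ is the Hessian, with eigenvalues $\omega_i$ and unit eigenvectors $h_i$. The matrix $C$ is the normalized covariance of the gradient noise at $w^*$. The *$n$ worst-fitted samples* are those with the $n$ largest values of $\rho_\mu^2$.

**Assumption 1.** The inputs are i.i.d. and centered, with covariance $\Sigma$ and $\|\Sigma\|=O(1)$. Every combination $x=\sum_\mu t_\mu x_\mu$ with $\sum_\mu t_\mu^2=1$ satisfies, for all real matrices $A$ and all $u>0$,

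$$\mathbb P\big(|x^TAx-\operatorname{tr}\Sigma A|>u\big)\le2\exp\!\big[-c\min(u^2/\|A\|_F^2,\ u/\|A\|)\big]. \tag{2.2}$$

**Assumption 2.** W.h.p. the spectrum of $H$ lies in a fixed interval $[\omega_-,\omega_+]\subset(0,\infty)$.

The Hanson-Wright inequality (2.2) holds for bounded linear images of vectors with independent, uniformly subgaussian coordinates [25]. It also holds for centered $O(1)$-Lipschitz functions of a standard Gaussian vector [26, Theorem 2.3], which includes features produced by a fixed deep Lipschitz network. Assumption 2 is the usual behavior when $\|\Sigma^{-1}\|=O(1)$; see [27]. In particular, it holds for well-conditioned Gaussian inputs.

### B. Dynamics

SGD uses a learning rate $\lambda$ and mini-batches of size $S$, drawn with replacement. Both may depend on $N$. One step is

$$w-w^*\ \longmapsto\ (I-\lambda\hat H)(w-w^*)+\lambda\hat\jmath,$$

where $\hat H$ and $\hat\jmath$ are the mini-batch averages of $x_\mu x_\mu^T$ and $\bar\sigma\rho_\mu x_\mu$. Since $\hat\jmath$ has mean zero, the stationary mean is $w^*$.

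Write the stationary covariance as $(\lambda\bar\sigma^2/2S)\,M$. Taking second moments of the update gives

$$HM+MH-\tilde\lambda HMH=2\sum_\mu\big(\rho_\mu^2+\tau z_\mu^TMz_\mu\big)z_\mu z_\mu^T,\qquad \tilde\lambda=\lambda\Big(1-\frac1S\Big),\quad \tau=\frac{\lambda P}{2S}. \tag{2.3}$$

We allow $\lambda=0$ in (2.3). This is the Langevin limit $HM+MH=2C$ studied in [1]. Two numbers measure the strength of the multiplicative noise:

$$a=\frac\lambda S\sum_i\frac{\omega_i}{2-\tilde\lambda\omega_i},\qquad b=\frac{\lambda}{SP}\sum_{i,j}\frac{\omega_i\omega_j}{\omega_i+\omega_j-\tilde\lambda\omega_i\omega_j}. \tag{2.4}$$

**Assumption 3.** $\tilde\lambda\omega_+\le2-c$, and w.h.p. $a\le1-c$.

This is mean-square stability with a margin, and it implies $\tau=O(1)$. With the input variance $1/N$ used in [1] and fixed $\lambda$ and $S$, it reads $\lambda<2S$.

We denote the eigenvalues of $M$ by $m_1\ge m_2\ge\dots$. The corresponding unit eigenvectors $v_1,v_2,\dots$ are the *principal components*.

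### C. Steady-state covariance

Let $\Psi(A)$ be the solution $B$ of $HB+BH-\tilde\lambda HBH=2A$. Put $\kappa(\omega)=1-\tilde\lambda\omega/2$. Summing a geometric series gives

$$\frac2{\omega+\bar\omega-\tilde\lambda\omega\bar\omega}=\sum_{t\ge0}f_t(\omega)f_t(\bar\omega),\qquad f_t=\frac2{\kappa+\omega}\Big(\frac{\kappa-\omega}{\kappa+\omega}\Big)^t,$$

and hence

$$\Psi(A)=\sum_{t\geq0}f_t(H)Af_t(H). \tag{2.5}$$

Fix a thin complex neighborhood $\Omega$ of $[\omega_0,\omega_+]$, where $\omega_0\in(0,\omega_-)$ is the constant from Appendix A. Let $\|f\|$ be the supremum of $|f|$ on $\Omega$. The norms $\|f_t\|$ decay geometrically, uniformly in $N$. Thus $\Psi$ preserves positivity and is bounded in both the operator and the Frobenius norm.

For a set $T$ of samples, let $Z_T$ have the columns $z_\nu$, $\nu\in T$. Define

$$\langle f\rangle=P^{-1}\operatorname{tr}Hf(H),\qquad \eta_k=\sqrt{k/N}\,\log N .$$

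**Lemma 1** (Appendices A and B). *W.h.p., for all $f$ analytic and bounded on $\Omega$, all $T$ with $|T|\le N/\log^3N$, and all $\mu,\nu$,*

$$Z_T^Tf(H)Z_T=\langle f\rangle I+O(\|f\|\,\eta_{|T|}), \tag{2.6}$$

$$z_\mu^Tf(H)Cf(H)z_\nu=\delta_{\mu\nu}\big[\langle f\rangle^2(\rho_\mu^2-1)+\langle\omega f^2\rangle\big]+O(\|f\|^2\eta). \tag{2.7}$$

Equation (2.3) is equivalent to $M=\Psi(\sum_\mu k_\mu z_\mu z_\mu^T)$ with

$$k=\rho^2+\Gamma k,\qquad \Gamma_{\mu\nu}=\tau\sum_t\big(z_\mu^Tf_t(H)z_\nu\big)^2\ge0 .$$

We have $a=\tau\sum_t\langle\omega f_t^2\rangle$ and $b=\tau\sum_t\langle f_t\rangle^2$, so $0\le b\le a$ by the Cauchy-Schwarz inequality. Lemma 1 gives

$$(\Gamma\mathbf 1)_\mu=a+O(\eta),\qquad(\Gamma\rho^2)_\mu=a+b(\rho_\mu^2-1)+O(\eta).$$

The first relation shows that $\Gamma$ is a strict contraction in the maximum norm. So $k$ exists, is unique, and is positive. The two relations together show that $(\rho_\mu^2-1)/(1-b)+1/(1-a)$ solves the equation for $k$ up to $O(\eta)$. It therefore equals $k_\mu+O(\eta)$.

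Let $\alpha$ and $\beta$ be $\frac1{1-b}$ and $\frac1{1-a}-\frac1{1-b}$, rounded up to multiples of $1/N$. We have obtained

$$M=M_0+O(\eta),\qquad M_0=\Psi(\alpha C+\beta H). \tag{2.8}$$

The rounding leaves only $O(N^2)$ possible pairs $(\alpha,\beta)$, which will allow union bounds.

For $\lambda>0$, this solution is indeed the covariance reached by SGD. Consider the positive map $\mathcal A(B)=\mathbb E[(I-\lambda\hat H)B(I-\lambda\hat H)]$, with the expectation over the mini-batch. It satisfies $M-\mathcal A(M)=2\lambda C\succ0$ with $M\succ0$. Its powers therefore decay geometrically, and SGD has a unique stationary law with finite second moments.

### D. The mode excited by one sample

Sample $\mu$ enters (2.8) through $\mathcal G_\mu=\Psi(z_\mu z_\mu^T)$. The spectrum of this matrix is governed by the positive semidefinite $N\times N$ matrix

$$\Phi_{ij}=\frac1P\,\frac{2\sqrt{\omega_i\omega_j}}{\omega_i+\omega_j-\tilde\lambda\omega_i\omega_j}.$$

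Let $g=g_1\ge g_2\ge\dots$ be the eigenvalues of $\Phi$, and let $\phi$ be its positive unit eigenvector. All entries of $\Phi$ are $\asymp1/N$. Hence $g\asymp1$, $\sum_ig_i=O(1)$ and $\phi_i\asymp N^{-1/2}$. For small $c$, the matrix $\Phi-c\phi\phi^T$ still has positive entries and the positive eigenvector $\phi$. The Perron-Frobenius theorem then gives the gap $g_2\le g-c$.

Define the *filtered input* and its *level* by

$$\xi_\mu=\sum_i\frac{\phi_i}{\sqrt{\omega_i}}\,(h_i\cdot x_\mu)\,h_i,\qquad \theta_\mu=\frac{g\,(\rho_\mu^2-1)}{1-b}+\frac1{1-a}\sum_i\frac{\phi_i^2}{1-\tilde\lambda\omega_i/2}. \tag{2.9}$$

To relate them to $\mathcal G_\mu$, put $F_{it}=\sqrt{\omega_i/P}\,f_t(\omega_i)$. Then $\Phi=FF^T$. The operator $\mathcal T=F^TF$ on square-summable sequences has entries $\langle f_tf_{\bar t}\rangle$ and the same nonzero eigenvalues as $\Phi$. Its top unit eigenvector is $p=F^T\phi/\sqrt g$. The function $\psi=g^{-1/2}\sum_tp_tf_t$ has $\|\psi\|=O(1)$ and satisfies

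$$\psi(\omega_i)=\sqrt{P/\omega_i}\,\phi_i,\qquad \xi_\mu=\psi(H)z_\mu,\qquad\langle\psi^2\rangle=1,\qquad\langle\psi f_t\rangle=\sqrt g\,p_t .$$

Let $Y_\mu$ have the columns $f_t(H)z_\mu$. Then $\mathcal G_\mu=Y_\mu Y_\mu^T$ and $\xi_\mu=Y_\mu p/\sqrt g$, so that

$$\mathcal G_\mu\succeq g\,\xi_\mu\xi_\mu^T. \tag{2.10}$$

By (2.6), $Y_\mu^TY_\mu=\mathcal T+O(\eta)$. Thus $\mathcal G_\mu$ has the top eigenvalue $g+O(\eta)$, with eigenvector $\xi_\mu+O(\eta)$, and its other eigenvalues are at most $g_2+O(\eta)$.

Finally, apply Lemma 1 to (2.8), using $f=\psi f_t$ in (2.7), and sum over $t$. This gives

$$\xi_\mu\cdot\xi_\nu=\delta_{\mu\nu}+O(\eta),\qquad\xi_\mu^TM\xi_\nu=\theta_\mu\delta_{\mu\nu}+O(\eta). \tag{2.11}$$

## III. Principal components below rank $\sqrt N$

The filtered inputs are only approximate eigenvectors of $M$, with an error much larger than the spacing of their levels. Ordinary perturbation theory is therefore insufficient. We first count the large eigenvalues. We then remove one sample and use the randomness of its label to show that it rarely resonates with the others.

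### A. Counting large eigenvalues

Fix $\varepsilon\in(0,1/2)$ and a sequence $1\le n\le N^{1-\varepsilon}$. Define $u_n$ by $\mathbb P(\chi_1^2>u_n)=n/P$. Then $u_n\sim2\log(P/n)\asymp\log N$. Put

$$u_*=u_n-\log\log N,\qquad \mathcal N(u)=\#\{\mu:\rho_\mu^2>u\},$$

and let $\rho_{(n)}^2$ be the $n$th largest squared residual.

**Lemma 2** (Appendix B). *Fix $\delta\in(0,1/20]$. W.h.p. the following hold.*

1. *$\max_\mu\rho_\mu^2\le3\log N$, $\ P^{-1}\sum_\mu\rho_\mu^2=1+O(\eta)$, and $\mathcal N(\ell)\le Pe^{-\ell/4}$.*
2. *$\mathcal N((1-2\delta)u_n)\le nN^{3\delta}$, $\ \mathcal N((1+\delta)u_n)=o(n)$, and $\mathcal N(u_*)\ge n$.*
3. *For any deterministic $s_N\to0^+$, $\ \mathcal N(\rho_{(n)}^2-s_N)=(1+o(1))n$.*
4. *Given the inputs, the density of each $\rho_\mu^2$ on $[u_*,\infty)$ is $O(n\sqrt{\log N}/P)$.*

Let $T=\{\nu:\rho_\nu^2>\ell\}$. With $\nu$ ranging over $T$, put $R=\operatorname{diag}(\rho_\nu^2)$, $Y=(Y_\nu)$ and $\Xi=(\xi_\nu)$. By Lemma 2(1), $\eta_{|T|}$ is smaller than every negative power of $\log N$. Equations (2.6) and (2.8) yield

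$$Y^TY=\mathcal T\otimes I+o(1/\log N),\qquad M=\alpha Y(I\otimes R)Y^T+O(\ell). \tag{3.1}$$

Since $\Xi=Y(p\otimes I)/\sqrt g$, it follows that

$$M\Xi=\bar g\,\Xi R+O(\ell),\qquad\bar g=\alpha g. \tag{3.2}$$

For $J\subset T$, let $R_J$ be $R$ with the entries outside $J$ set to zero. The operator $D=I\otimes R-pp^T\otimes R_J$ is positive semidefinite and commutes with $\mathcal T\otimes I$. Moreover,

$$M_J:=M-\bar g\sum_{\nu\in J}\rho_\nu^2\xi_\nu\xi_\nu^T=\alpha YDY^T+O(\ell).$$

The nonzero eigenvalues of $YDY^T$ are those of $D^{1/2}Y^TYD^{1/2}=D(\mathcal T\otimes I)+o(1)$. By Weyl's inequality, the ordered eigenvalues of $M_J$ are bounded, up to $O(\ell)$, by the ordered numbers $\alpha g_i\rho_\nu^2$, with the pairs $(1,\nu)$, $\nu\in J$, left out.

Now fix $\delta\in(0,\varepsilon/10]$ so small that $(1+\delta)g_2\le(1-2\delta)g$. Set

$$J=\{\nu:\rho_\nu^2>(1-2\delta)u_n\},\qquad E_-=(1-\tfrac32\delta)\,\bar gu_n,\qquad E_0=(1-\delta)\,\bar gu_n .$$

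Let $n_2$ count the pairs $(i,\nu)$ with $i\ge2$ and $g_i\rho_\nu^2>(1-2\delta)gu_n$. Such a pair has $\rho_\nu^2>(1+\delta)u_n$. It also has $g_i\gtrsim1$, which leaves $O(1)$ values of $i$. Hence $n_2=o(n)$.

It follows that $M_J$ has at most $n_2$ eigenvalues above $E_-$. The same bound with no pairs left out gives

$$\#\{j:m_j>E_-\}\le|J|+n_2\le n_1:=2nN^{3\delta}. \tag{3.3}$$

For $n\le N^{1/2-\varepsilon}$ we can be more precise. Let $\mathcal X$ be the span of the $\xi_\nu$, $\nu\in J$. Since $|J|\eta\le N^{-\varepsilon/2}$, Eq. (2.11) shows that the compression of $M$ to $\mathcal X$ has the eigenvalues $\theta_\nu+O(N^{-\varepsilon/2})$.

On $\mathcal X^\perp$ the quadratic forms of $M$ and $M_J$ agree. They are therefore at most $E_-$ on a subspace of $\mathcal X^\perp$ of codimension at most $n_2$. For $x\in\mathcal X$ and $y\in\mathcal X^\perp$, Eq. (3.2) gives

$$2|x^TMy|\le O(\ell)|x||y|\le O(\ell^2/\log N)\,|x|^2+(E_0-E_-)\,|y|^2 .$$

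The min-max principle now yields, for all $E\ge E_0$,

$$\#\{j:m_j>E\}\le\#\{\nu:\theta_\nu>E-O(\log^{-1/2}N)\}+n_2. \tag{3.4}$$

### B. Removing one sample

Fix $\mu$ and drop it from $z_\mu$, $\xi_\mu$ and $\mathcal G_\mu$. A prime denotes a quantity of the regression refitted without sample $\mu$, with the same normalizing constants. Define

$$M'=\Psi'(\alpha C'+\beta H'),\qquad M(s)=\Psi(\alpha C'+\beta H)+\alpha s\,\mathcal G,\qquad\Delta=M(\rho_\mu^2)-M'.$$

Let $m_l'$ and $w_l$ be the eigenvalues and an orthonormal eigenbasis of $M'$.

**Lemma 3** (Appendix B). *Given the inputs, $\rho_\mu$ is independent of the refitted residuals $\rho'$. W.h.p., for all $\mu$ and $l$,*

$$M=M(\rho_\mu^2)+O(\eta),\qquad|\Delta w_l|\lesssim\eta,\qquad\Delta=\alpha\rho_\mu^2\mathcal G+O(\ell),\qquad\|M'\mathcal G\|\lesssim\ell. \tag{3.5}$$

The second estimate is the weak coupling mentioned in the Introduction. Although $\Delta$ can have norm of order $\log N$, it barely acts on any one eigenvector of $M'$.

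### C. Resonances

For a Borel set $\mathcal B\subset\mathbb R$ of Lebesgue measure $|\mathcal B|$, Eq. (2.10) and spectral averaging (Appendix C) give

$$\int_{\mathbb R}\xi^T\mathbf 1_{\mathcal B}(M(s))\,\xi\;ds\le|\mathcal B|/\bar g. \tag{3.6}$$

Suppose that for each $\mu$ a set $\mathcal B_\mu$ is determined by the inputs and by $\rho'$. Suppose also that w.h.p. all these sets have measure at most a deterministic number $B$. Then w.h.p.

$$\sum_{\mu:\ \rho_\mu^2>u_*}\pi_\mu\le nB\log N,\qquad\text{where }\ \pi_\mu=\xi_\mu^T\mathbf 1_{\mathcal B_\mu}\big(M(\rho_\mu^2)\big)\,\xi_\mu. \tag{3.7}$$

To see this, replace any set that is too large by the empty set. Condition on the inputs and on $\rho'$, which fixes $\mathcal B_\mu$, $\xi_\mu$ and the family $M(s)$. By Lemma 2(4), Lemma 3 and (3.6), each sample contributes $O(nB\sqrt{\log N}/P)$ in expectation. Markov's inequality gives (3.7).

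We apply this with $d=\eta\log N$ and

$$\mathcal B_\mu=\Big\{E:\sum_{l:\ m_l'>E_0}(E-m_l')^{-2}>d^{-2}\Big\}.$$

By (3.5), $M'\preceq M+O(\ell)$. So the sum has at most $n_1$ terms, by (3.3). The $d$-neighborhoods of its poles have total length at most $2n_1d$. Outside them, the integral of the sum is at most $2n_1/d$. Hence $|\mathcal B_\mu|\le4n_1d$.

Call a sample with $\rho_\mu^2>u_*$ *resonant* if $\pi_\mu>1/2$. By (3.7),

$$\#\{\text{resonant samples}\}\le8nn_1d\log N\le n^2N^{-1/2+\varepsilon/2}. \tag{3.8}$$

### D. Localization

Let $\rho_\mu^2>u_*$ and suppose that $\mu$ is not resonant. By (3.2) and (3.5),

$$\big|(M(\rho_\mu^2)-\bar g\rho_\mu^2)\,\xi\big|\lesssim\ell .$$

The spectral measure of $\xi$ thus has mass at least $3/4$ within $O(\ell)$ of $\bar g\rho_\mu^2$. It has mass at most $1/2$ on $\mathcal B_\mu$. So $M(\rho_\mu^2)$ has an eigenvalue in that window and outside $\mathcal B_\mu$. The matrix $M$ has an eigenvalue $E$ within $O(\eta)=o(d)$ of it. Therefore

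$$E=\bar g\rho_\mu^2+O(\ell),\qquad E-E_0\gtrsim\log N,\qquad\sum_{m_l'>E_0}(E-m_l')^{-2}\le4d^{-2}.$$

Let $v$ be any unit eigenvector of $M$ for $E$. Let $\Pi$ be the spectral projector of $M'$ onto $(E_0,\infty)$. By (3.5),

$$(E-m_l')\,w_l\cdot v=(\Delta w_l)\cdot v+O(\eta)=O(\eta).$$

Summing over $l$ gives $|\Pi v|\lesssim\eta/d=1/\log N$.

Now put $\tilde v=\alpha\rho_\mu^2\mathcal Gv/E$. Again by (3.5), $|M'\tilde v|\lesssim\ell$ and $(E-M')v=E\tilde v+O(\ell)$. Hence $|(E-M')(v-\tilde v)|\lesssim\ell$. It follows that

$$|(I-\Pi)(v-\tilde v)|\lesssim\frac\ell{\log N},\qquad|\Pi\tilde v|\le\frac{|M'\tilde v|}{E_0}\lesssim\frac\ell{\log N}.$$

Together these bounds give $|v-\tilde v|\lesssim\ell/\log N$. Since $E/(\alpha\rho_\mu^2)=g+O(\ell/\log N)$, we obtain $|(\mathcal G-g)v|\lesssim\ell/\log N$. The spectral gap of $\mathcal G$ forces $|v-\xi|\lesssim\ell/\log N$, after a choice of sign.

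For the eigenvalue, Eqs. (2.11) and (3.2) give

$$(E-\theta_\mu)\,v\cdot\xi=(v-\xi)^T(M-\theta_\mu)\,\xi+O(\eta)=O(\ell^2/\log N).$$

We have arrived at the main result.

**Theorem 1.** *Under Assumptions 1–3, fix $\varepsilon>0$ and let $1\le n\le N^{1/2-\varepsilon}$. W.h.p., all but $o(n)$ of the principal components $v_1,\dots,v_n$ can be matched one-to-one with samples $\mu$ among the $n$ worst-fitted, in such a way that*

$$v_j=\pm\,\xi_\mu+O(\log^{-3/4}N),\qquad m_j=\theta_\mu+O(\log^{-1/2}N), \tag{3.9}$$

*with $\xi_\mu$ and $\theta_\mu$ given by (2.9). If $n$ is fixed, there are no exceptions, and $v_j$ is matched with the sample that has the $j$th largest squared residual.*

*Proof.* By Lemma 2(2), the $n$ worst-fitted samples have $\rho_\mu^2>u_*$. By (3.8), only $o(n)$ of them are resonant. Each of the others has an eigenpair satisfying (3.9), as just shown. Different samples have different eigenvectors, by (2.11).

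By (3.4) and Lemma 2(3), all these eigenvalues have rank at most

$$\mathcal N\big(\rho_{(n)}^2-o(1)\big)+n_2=(1+o(1))n .$$

So only $o(n)$ of them have rank above $n$. For fixed $n$, an integer that is $o(n)$ vanishes. Applying the result to $1,2,\dots,n$ in turn gives the ordering. ∎

### E. Discussion

We add four remarks.

(1) *The components resemble the raw inputs.* Since $\psi(\omega_i)\asymp1$, an observer who knows $H$ can invert the filter and recover $\pm x_\mu$ with vanishing relative error. Little is lost even without $H$. By (2.6), the absolute cosine between a matched $v_j$ and $x_\mu$ is

$$\frac{\sum_i\sqrt{\omega_i}\,\phi_i}{\sqrt{\operatorname{tr}H}}+o(1).$$

Suppose $\tilde\lambda\omega_+\le1$. The equation $g\phi=\Phi\phi$ shows that $\sqrt{\omega_i}\,\phi_i$ increases with $\omega_i$, while $\phi_i/\sqrt{\omega_i}$ does not. Two applications of Chebyshev's sum inequality give

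$$1=\sum_i\phi_i^2\le\frac1N\sum_i\sqrt{\omega_i}\,\phi_i\sum_i\frac{\phi_i}{\sqrt{\omega_i}}\le\frac{\operatorname{tr}H^{-1}}{N^2}\Big(\sum_i\sqrt{\omega_i}\,\phi_i\Big)^2 .$$

Thus $\cos^2(v_j,x_\mu)\ge N^2/(\operatorname{tr}H\,\operatorname{tr}H^{-1})-o(1)$. For isotropic Gaussian inputs this bound tends to $1-\gamma$, by the Marchenko-Pastur law.

(2) *The anisotropy is unbounded.* The mean eigenvalue of $M$ is $O(1)$, whereas $m_1\sim2\bar g\log N$ at every fixed $P/N$. In the Langevin limit, $M$ becomes isotropic as $P\to\infty$ at fixed $N$ [1]. In operator norm, that convergence is therefore not uniform in $N$ as a function of $P/N$.

(3) *Flatness.* Every matched component has the same curvature, $v_j^THv_j=\sum_i\omega_i\phi_i^2+o(1)$, although the variance drops by a factor close to two between ranks $1$ and $N^{1/2-\varepsilon}$. These modes obey no IVFR, in agreement with [1]. They do have a definite profile $\phi_i^2$ over the Hessian spectrum.

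(4) *Finite trajectories.* The proofs use $M$ only through (2.8). They apply to any symmetric matrix within $N^{-1/2}$ of $M$. By the ergodic theorem, this includes the normalized empirical covariance of a sufficiently long SGD run.

## IV. Beyond rank $\sqrt N$

We now take Gaussian inputs $x_\mu\sim\mathcal N(0,\Sigma)$ and show that the exponent $1/2$ cannot be improved. The argument constructs $2^N$ equally likely data sets with the same $w^*$, $H$ and $C$.

### A. A hidden sign symmetry

Let $Z$ have the columns $z_\mu$, and write $Z=H^{1/2}U^T$. By rotational invariance, $U$ is a uniformly random $P\times N$ matrix with orthonormal columns, independent of $H$. Let $V$ be its range.

The vector $w^*$ depends only on $H$ and on the coordinates of the label noise in the basis $U$. The residual vector $\rho$ is the rescaled projection of the label noise onto $V^\perp$. Hence $(H,w^*)$ is independent of $(U,\rho)$. Moreover:

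- the direction of $\rho$ is uniform;
- given $\rho$, the space $V$ is a uniform $N$-dimensional subspace of $\rho^\perp$;
- given $(\rho,V)$, the matrix $U$ is a uniform orthonormal basis of $V$.

Let $q_1,\dots,q_N\in\mathbb R^P$ be orthonormal eigenvectors of the compression of $\operatorname{diag}(\rho_\mu^2)$ to $V$, with eigenvalues $\Lambda_l$. We may generate $U$ as $\sum_ls_lq_lo_l^T$. Here $(o_l)$ is a uniform orthonormal basis of $\mathbb R^N$ and the $s_l$ are uniform signs, independent of each other and of $(H,w^*,\rho,V)$. Then

$$C=H^{1/2}\Big(\sum_l\Lambda_lo_lo_l^T\Big)H^{1/2},\qquad z_\mu=H^{1/2}\sum_ls_l\,q_l(\mu)\,o_l. \tag{4.1}$$

The inputs depend on the signs, but $(w^*,H,C,\rho)$ does not. A sample is thus hidden if it is spread over many $q_l$.

**Lemma 4** (Appendix D). *Let $\sqrt N\le k\le N$. W.h.p., all but at most $k$ of the vectors $q_l$ satisfy $\max_\mu|q_l(\mu)|\lesssim\sqrt N\log^3N/k$.*

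Split the sum in (4.1) as $z_\mu=z_\mu^{\rm e}+z_\mu^{\rm r}$, where $z_\mu^{\rm e}$ collects the exceptional $l$. Consider any list of at most $\mathcal R$ vectors $\hat x$ of norm $O(1)$, computed from $(w^*,H,C,\rho)$, where $\mathcal R\ge N$. Then w.h.p.

$$\sum_\mu|z_\mu^{\rm e}|^2\le\omega_+k,\qquad\max_{\hat x,\,\mu}|\hat x\cdot z_\mu^{\rm r}|\lesssim\frac{\sqrt{N\log\mathcal R}\,\log^3N}{k}. \tag{4.2}$$

The first bound follows from orthonormality. For the second, condition on everything except the signs. Then $\hat x\cdot z_\mu^{\rm r}$ is a random signed sum whose squared coefficients add up to $O(N\log^6N/k^2)$. Hoeffding's inequality and a union bound over the $P\mathcal R$ pairs give the claim.

### B. Limits on reconstruction

Take $k=N^{1/2+\varepsilon/2}$ and $\log\mathcal R=N^{\varepsilon/2}$. The second bound in (4.2) is then $O(N^{-\varepsilon/4}\log^3N)$. The first shows that fewer than $N^{1/2+\varepsilon}$ samples have $|z_\mu^{\rm e}|>N^{-\varepsilon/5}/\log N$. Since $|z_\mu|\asymp1$ by (2.6), this proves the following.

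**Theorem 2.** *Let the inputs be Gaussian and satisfy Assumptions 1 and 2, and fix $\varepsilon\in(0,1/2)$. Consider any procedure that receives $(w^*,H,C,\rho)$ and returns at most $\exp(N^{\varepsilon/2})$ candidate directions. W.h.p., at most $N^{1/2+\varepsilon}$ training inputs have absolute cosine above $N^{-\varepsilon/5}$ with some candidate.*

These data determine the whole Ornstein-Uhlenbeck process of [1], including its covariance and its probability current. By Theorem 1 and Remark (1), the number of inputs recoverable from them is $N^{1/2+o(1)}$. Principal component analysis attains this exponent.

### C. Delocalization at finite learning rate

For $\lambda>0$, the matrix $M$ depends on the signs, but $M_0$ does not. We now transfer (4.2) from $M_0$ to $M$. Let $N^{1/2+\varepsilon}\le n\le N^{1-\varepsilon}$, and keep $\delta$, $E_0$, $n_1$ and $d$ from Sec. III.

First apply (4.2) with $k=nN^{-\delta}$ to the vectors $\psi(H)v^0$, where $v^0$ runs through an eigenbasis of $M_0$. For all but $o(n)$ samples we have $|z_\mu^{\rm e}|=o(1)$. For these samples, the projection of $\xi_\mu$ onto any $nN^{5\delta-1/2}$ of the vectors $v^0$ has norm at most

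$$o(1)+\sqrt{nN^{5\delta-1/2}}\;\frac{N^{1/2+2\delta}}{n}\le o(1)+N^{(9\delta-\varepsilon)/2}=o(1). \tag{4.3}$$

Next put $L_*=n_1dN^\delta$. Let $\mathcal B_\mu$ be the set of $E\ge E_0$ such that $M(0)$ has more than $L_*$ eigenvalues in $[E-3d,E+3d]$. Here $M(0)$ is the matrix $M(s)$ of Sec. III B at $s=0$. Since $M(0)\preceq M+O(\eta)$, Eq. (3.3) gives $|\mathcal B_\mu|\le6N^{-\delta}$. By (3.7), $\pi_\mu=o(1)$ for all but $o(n)$ of the $n$ worst-fitted samples.

Take one of these samples with both properties, and a unit eigenvector $v$ of $M$ with eigenvalue $E$. If $E<E_0+1$, then (3.2) gives $|v\cdot\xi_\mu|\lesssim\ell/\log N$.

Otherwise let $\mathcal I=[E-d,E+d]$. Up to an error $O(\eta/d)$, the vector $v$ lies in the spectral subspace of $M(\rho_\mu^2)$ for $\mathcal I$, and also in that of $M_0$. There are two cases.

- If $M(0)$ has more than $L_*$ eigenvalues in $[E-2d,E+2d]$, then $\mathcal I\subset\mathcal B_\mu$. Hence $|v\cdot\xi_\mu|\le\sqrt{\pi_\mu}+o(1)=o(1)$.
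- Suppose it has at most $L_*$. Truncating (2.5) shows that $M_0-M(0)$ is within $O(\eta)$ of a matrix of rank $O(\log N)$. So $M_0$ has at most $L_*+O(\log N)\le nN^{5\delta-1/2}$ eigenvalues in $\mathcal I$. Then (4.3) gives $|v\cdot\xi_\mu|=o(1)$.

This proves the counterpart of Theorem 1.

**Theorem 3.** *Let the inputs be Gaussian and let Assumptions 1–3 hold. Fix $\varepsilon>0$ and let $N^{1/2+\varepsilon}\le n\le N^{1-\varepsilon}$. W.h.p., all but $o(n)$ of the $n$ worst-fitted samples satisfy*

$$\max_{1\le j\le N}|v_j\cdot\xi_\mu|=o(1).$$

## V. Summary and Outlook

We have identified the leading directions of the stationary weight fluctuations of SGD when the sample number is proportional to the dimension. The main results are:

1. Up to rank $N^{1/2-\varepsilon}$, almost every principal component is a single filtered training input. Its variance is an explicit affine function of that sample's squared residual.
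2. For Gaussian inputs, this correspondence breaks down beyond rank $N^{1/2+\varepsilon}$, at every learning rate covered by Assumption 3.
3. For Gaussian inputs, the Langevin dynamics reveals $N^{1/2+o(1)}$ training inputs, and no procedure can extract more from it.

In this model, releasing the leading components of the weight covariance therefore amounts to releasing the worst-fitted training inputs.

The results have a limited scope. They concern one trained layer, Gaussian label noise and a well-conditioned Hessian. They are asymptotic, with errors that decay only logarithmically. The information-theoretic bound covers observers of $(w^*,H,C,\rho)$, while Theorem 3 restricts only principal component analysis. Whether other procedures can exploit the multiplicative noise at finite learning rate remains open. So do the width of the transition near $\sqrt N$ and the extension to several jointly trained layers, where [1] found a further source of anisotropy.

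## Appendix A: Quadratic forms

Let $|T|\le N/\log^3N$, and let $A$ be a real or complex symmetric matrix independent of the inputs in $T$. Apply (2.2) to the real and imaginary parts of $A$, with $u$ a large multiple of $\|A\|\sqrt{|T|N}\log N$. Do so on a $1/4$-net of the unit sphere of $\mathbb R^T$ with at most $9^{|T|}$ points. Except with probability $e^{-|T|\log^2N}$,

$$Z_T^TAZ_T=P^{-1}\operatorname{tr}(\Sigma A)\,I+O(\|A\|\,\eta_{|T|}). \tag{A1}$$

By a union bound, (A1) holds w.h.p. for all such $T$ and polynomially many $A$ for each $T$.

Put $H^{(T)}=H-Z_TZ_T^T$. Let $D_0\ge1+\|\Sigma\|/\omega_-$ be a constant, and take $A=(H^{(T)}+\omega_-/2D_0)^{-1}$. By interlacing, at most $|T|$ eigenvalues of $H^{(T)}$ lie below $\omega_-$. So (A1) gives $\|Z_T^TAZ_T\|\le D_0$, which means $Z_TZ_T^T\preceq D_0H^{(T)}+\omega_-/2$. Since $H\succeq\omega_-$,

$$H^{(T)}\succeq\omega_0:=\frac{\omega_-}{2+2D_0}.$$

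Fix a contour in $\Omega$ around $[\omega_0,\omega_+]$. On it, the resolvents $G=(H-\zeta)^{-1}$ and $G^{(T)}=(H^{(T)}-\zeta)^{-1}$ are bounded and Lipschitz in $\zeta$. Estimates on a polynomially fine net thus extend to the whole contour. The resolvent identity gives

$$GZ_T=G^{(T)}Z_T\,(I-Z_T^TGZ_T),\qquad(I+Z_T^TG^{(T)}Z_T)(I-Z_T^TGZ_T)=I. \tag{A2}$$

In the second identity, the first factor is a multiple of $I$ up to $O(\eta_{|T|})$, by (A1). The second factor is bounded, so this multiple is bounded away from zero. Hence $Z_T^TGZ_T$ is also a multiple of $I$ up to $O(\eta_{|T|})$.

Applied to all pairs, this shows that the numbers $z_\mu^TGz_\mu$ agree up to $O(\eta_2)$. Their average is $m(\zeta)=P^{-1}\operatorname{tr}HG$. Therefore $Z_T^TGZ_T=m(\zeta)I+O(\eta_{|T|})$. Cauchy's formula gives (2.6) for all $f$ at once.

## Appendix B: Residuals and refitting

*Proof of Lemma 2.* Let $Q=Z^TH^{-1}Z$. By (2.6), $Q_{\mu\nu}=(N/P)\delta_{\mu\nu}+O(\eta_2)$. Given the inputs, $\rho$ is centered Gaussian with covariance $(I-Q)/(1-N/P)$. The entries of this matrix are $\delta_{\mu\nu}+O(\eta_2)$.

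A union bound gives $\max_\mu\rho_\mu^2\le3\log N$. The variable $|\rho|^2/P$ has the law of $\chi^2_{P-N}/(P-N)$, so it equals $1+O(\eta)$.

On $[0,3\log N]$, the one- and two-point densities of the $\rho_\mu^2$ equal those of independent $\chi_1^2$ variables, up to a uniform factor $1+o(1)$. This gives part 4, since the density is decreasing. It also shows that the number of $\rho_\mu^2$ in $(u,3\log N]$ has variance at most its mean plus $o(1)$ times its squared mean. The relevant means are:

- $O(Pe^{-\ell/2})$ at $u=\ell$;
- $n(P/n)^{-t+o(1)}$ at $u=(1+t)u_n$, for $t=-2\delta$ or $t=\delta$;
- $(1+o(1))\,ne^{-s/2}$ at $u=u_n+s$, for $|s|\le\log\log N$.

Markov's and Chebyshev's inequalities now give the rest of parts 1 and 2.

For part 3 we may pass to subsequences. If $n\to\infty$, then $\mathcal N(u_n+s)/n\to e^{-s/2}$ in probability for each fixed $s$, which implies the claim. If $n$ is fixed, then $\rho_{(n)}^2>u_1-s$ with probability close to one for large $s$. The expected number of pairs in $[u_1-2s,3\log N]$ at distance at most $s_N$ tends to zero. The claim follows in this case too. ∎

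*Refitting.* For $|T|\le2$ and $\nu\notin T$, the Woodbury formula gives the residuals of the regression without $T$:

$$\rho_\nu^{(T)}=\rho_\nu+Q_{\nu T}(I-Q_{TT})^{-1}\rho_T=\rho_\nu+O(\eta_2\sqrt{\log N}). \tag{B1}$$

Hence

$$C=C^{(T)}+\sum_{\nu\in T}\rho_\nu^2z_\nu z_\nu^T+O(\eta), \tag{B2}$$

where $C^{(T)}$ depends only on the other samples and has norm $O(\log N)$.

*Proof of (2.7).* Let $\|f\|=1$ and $|T|=2$, and insert (B2) into $Z_T^Tf(H)Cf(H)Z_T$. By (2.6), the explicit sum contributes $\langle f\rangle^2\operatorname{diag}(\rho_\nu^2)+O(\eta)$.

For the term with $C^{(T)}$, use Cauchy's formula for both factors $f(H)$. By (A2), $GZ_T=(1-m(\zeta))G^{(T)}Z_T+O(\eta_2)$. Up to $O(\eta)$, the term is thus a double contour integral of

$$Z_T^TG^{(T)}(\zeta_1)\,C^{(T)}\,G^{(T)}(\zeta_2)Z_T$$

against a bounded scalar weight that is symmetric in $\zeta_1,\zeta_2$. We may symmetrize the inner matrix. Then (A1) shows that the result is a multiple of $I$ up to $O(\eta)$.

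Since this holds for every pair, the left side of (2.7) equals $\delta_{\mu\nu}(\langle f\rangle^2\rho_\mu^2+c_f)+O(\eta)$, with $c_f$ independent of $\mu$. Its average over $\mu=\nu$ is

$$P^{-1}\sum_\nu\rho_\nu^2\,z_\nu^THf(H)^2z_\nu=\langle\omega f^2\rangle+O(\eta).$$

So $c_f=\langle\omega f^2\rangle-\langle f\rangle^2+O(\eta)$. ∎

*Proof of Lemma 3.* For $T=\{\mu\}$, Eq. (B1) shows that each $\rho_\nu'$ is uncorrelated with $\rho_\mu$, given the inputs. These variables are jointly Gaussian, so independence follows. The first estimate in (3.5) follows from (2.8) and (B2).

Substituting $H=H'+zz^T$ in the equation that defines $\Psi$ gives the exact identity

$$\Delta=\Psi\Big((\alpha\rho_\mu^2+\beta)zz^T-\tfrac12(z\chi^T+\chi z^T)\Big),\qquad\chi=(I-\tilde\lambda H')M'z-\tfrac{\tilde\lambda}2(z^TM'z)\,z. \tag{B3}$$

By a union bound we may treat $(\alpha,\beta)$ as deterministic. Then $M'$, its eigenbasis and the resolvent $G'$ of $H'$ are independent of $z$.

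By Lemma 2(1) and (B1), $\|M'\|\lesssim\log N$ and $\|M'\|_F^2\lesssim N+\sum_\nu\rho_\nu'^4\lesssim N\ell^2$. Apply (A1) to $M'^2$ and to the real part of $G'^*M'^2G'$. This gives $|M'z|+|M'G'z|\lesssim\ell$.

In particular $|\chi|\lesssim\ell$, and (B3) gives the third estimate in (3.5). By (A2), $Gz$ is a bounded multiple of $G'z$. So $|M'f_t(H)z|\lesssim\ell\|f_t\|$, which gives the fourth.

Finally, (2.2) with a rank-one matrix shows that $|x\cdot z|\lesssim\eta_1|x|$ for any $x$ independent of $z$, except with probability $2e^{-c\log^2N}$. Use this in the identity

$$w_l^TGy=w_l^TG'y-(w_l^TG'z)(z^TGy)$$

for $y=z$ and $y=\chi$. We obtain $|w_l^TGz|\lesssim\eta_1$ and $|w_l^TG\chi|\lesssim\eta_1\log N$. Cauchy's formula, (2.5) and (B3) then give $|\Delta w_l|\lesssim\eta_1\log N\le\eta$. ∎

## Appendix C: Spectral averaging

For completeness we recall the argument of [19,20] in the form needed for (3.6). Let $A$ be symmetric and let $B\succeq\bar g\,\xi\xi^T$. Then $\xi=B^{1/2}y$ for some $y$ in the range of $B$ with $|y|^2\le1/\bar g$.

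For $\operatorname{Im}\zeta>0$, the operator $\mathcal F=B^{1/2}(A-\zeta)^{-1}B^{1/2}$ has positive definite imaginary part on that range. There,

$$B^{1/2}(A+sB-\zeta)^{-1}B^{1/2}=(\mathcal F^{-1}+s)^{-1}.$$

The spectrum of $\mathcal F^{-1}$ lies in the open lower half-plane. So the integral of the right side over $[-s_0,s_0]$ tends to $i\pi I$ as $s_0\to\infty$.

Consequently the measure $\int\xi^T\mathbf 1_{(\cdot)}(A+sB)\,\xi\,ds$ has the constant Poisson integral $|y|^2$. It is therefore $|y|^2$ times Lebesgue measure. Taking $A=M(0)$ and $B=\alpha\mathcal G$ gives (3.6).

## Appendix D: Delocalization of the compressed residual matrix

We prove Lemma 4. Condition on $\rho$ and work inside $\rho^\perp$. Let $\tilde R$ be the compression of $\operatorname{diag}(\rho_\mu^2)$ to this space, and write $\mathsf P_W$ for the projector onto a subspace $W$.

Cover $[0,3\log N]$ by disjoint cells of length $h=\log^4N/k$. Call a cell *crowded* if it contains at least $L=\lceil\log^2N\rceil$ of the $\Lambda_l$. The other cells contain at most $k$ eigenvalues in total. It suffices to prove $|q_l(\mu)|\lesssim h\sqrt{N/L}$ whenever $\Lambda_l$ lies in a crowded cell.

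*Step 1: no vector of $V$ is nearly an eigenvector of $\tilde R$.* The vector $\rho$ has a uniform direction and $|\rho|^2/P\to1$. So the empirical distribution of the $\rho_\mu^2$ tends to $\chi_1^2$. By interlacing, so does that of the eigenvalues of $\tilde R$. Hence for any $\delta_1>0$ there is $c_1>0$ such that, w.h.p., the spectral subspace $\mathcal S_E$ of $\tilde R$ for $[E-c_1,E+c_1]$ has dimension at most $\delta_1P$ for every $E$.

For a fixed unit vector $x$, the variable $|\mathsf P_Vx|^2$ has a beta distribution. It lies within $(1-\gamma)/4$ of $\gamma$, except with probability $e^{-cN}$. For small $\delta_1$, a $1/4$-net of the unit sphere of $\mathcal S_E$ then gives $\|\mathsf P_V\mathsf P_{\mathcal S_E}\|^2\le(1+\gamma)/2$. Thus w.h.p., for every cell endpoint $E$,

$$|(\tilde R-E)x|\ge c|x|\qquad\text{for all }x\in V. \tag{D1}$$

*Step 2: splitting off one direction.* Fix $\mu$, and let $e$ be the normalized projection of the $\mu$th coordinate vector onto $\rho^\perp$. Then $|q(\mu)|\le|q\cdot e|$ for $q\in V$.

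Put $V'=V\cap e^\perp$. The space $V$ is the orthogonal sum of $V'$ and the line through

$$\hat e=\frac{\mathsf P_Ve}{|\mathsf P_Ve|}=\sqrt t\,e+\sqrt{1-t}\,\hat n,\qquad t=|\mathsf P_Ve|^2\le\frac{1+\gamma}2 .$$

By rotational invariance, given $V'$ the vector $\hat n$ is uniform on the unit sphere of $V''=(V'\oplus\mathbb Re)^\perp$.

*Step 3: a crowded cell couples strongly to $\hat e$.* For a cell $[E,E+h)$, let $W$ be the corresponding spectral subspace of the compression of $\tilde R$ to $V'$, intersected with $(\tilde Re)^\perp$. For $w\in W$,

$$(\tilde R-E)w=\mathsf P_{V'}(\tilde R-E)w+\mathsf P_{V''}\tilde Rw .$$

The first term has norm at most $h|w|$. So (D1) gives $|\mathsf P_{V''}\tilde Rw|\gtrsim|w|$.

If the cell is crowded, then $\dim W\ge L-2$ by interlacing. The space $W_1=\mathsf P_{V''}\tilde RW$ then also has dimension at least $L-2$.

The space $W_1$ is determined by $\rho$ and $V'$. Whenever it has this dimension, $|\mathsf P_{W_1}\hat n|^2\ge L/(4P)$, except with conditional probability $e^{-cL}$. A union bound covers all $\mu$ and all cells.

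Choose a unit vector $w\in W$ with $\mathsf P_{V''}\tilde Rw$ parallel to $\mathsf P_{W_1}\hat n$. Then

$$|w^T\tilde R\hat e|=\sqrt{1-t}\,\big|\mathsf P_{V''}\tilde Rw\cdot\hat n\big|\gtrsim\sqrt{L/N}.$$

*Step 4: conclusion.* Let $\Lambda_l$ lie in this cell, and write $q_l=q'+(q_l\cdot\hat e)\,\hat e$ with $q'\in V'$. Since $w\in V$,

$$0=w^T(\tilde R-\Lambda_l)\,q_l=w^T(\tilde R-\Lambda_l)\,q'+(q_l\cdot\hat e)\,w^T\tilde R\hat e .$$

The first term on the right is at most $h$ in absolute value. Hence

$$|q_l(\mu)|\le|q_l\cdot\hat e|\lesssim h\sqrt{N/L}\le\frac{\sqrt N\log^3N}{k}.\qquad∎$$
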